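# On the Consistency of DOP Estimators for Unseen Sentences

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-Oriented Parsing (DOP) analyzes a new sentence by combining treebank fragments. It prefers analyses that use few fragments and analyses that use frequent ones. The known consistency theorems do not say how to balance these preferences, because an estimator can satisfy them by memorizing the treebank.

We determine the balance by requiring convergence *uniformly over all sentence lengths*. The source may be any member of a nonparametric class in which the context of a constituent has a bounded influence on its contents.

First, we show that for tagging the shortest derivation has exactly the asymptotic risk of the nearest-neighbor rule. For branching trees the analogy fails: there is a probabilistic context-free source whose Bayes risk tends to zero, but on which every shortest derivation of a typical long sentence gets all constituents below the root wrong. We then weight fragments by their frequency and charge a factor $\lambda_n$ for each substitution, where $n$ is the size of the treebank. The resulting parse probabilities converge, in relative entropy per word and uniformly in length, *if and only if* $\lambda_n$ tends to zero more slowly than every negative power of $n$. At $\lambda_n=1/\log n$ this closed-form all-fragments estimator is minimax optimal up to a factor $\log\log n$. If the rarest fragments are discarded, the same condition characterizes convergence to the Bayes risk on sentences whose posterior distributions are concentrated.

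## 1 Introduction

Scha (1990) proposed two principles for choosing among the analyses that can be assembled from a treebank: use as few fragments as possible, and use frequent fragments. The first is a nearest-neighbor principle, and the second is a statistical one.

For classification, the relation between such principles is well understood. The nearest neighbor has at most twice the Bayes risk in the limit (Cover and Hart 1967), and a vote among suitably many neighbors attains the Bayes risk (Stone 1977). These theorems concern inputs that have never been seen, and they need no parametric model. This paper asks what corresponds to them for DOP.

**Background.** Johnson (2002) showed that the DOP1 estimator (Bod 1995) is inconsistent. Prescher, Scha, Sima'an and Zollmann (2004) proved that an unbiased estimator for the unrestricted model must overfit completely. They proposed smoothing the relative frequencies of whole trees, and argued that this combines Scha's principles in the manner of a $k$-nearest-neighbor method. Zollmann and Sima'an (2005) then proved the consistency of DOP\*, an estimator based on shortest derivations.

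Consistency in these papers concerns a fixed distribution, almost all of whose mass is eventually present in the treebank. It therefore places no demand on the treatment of new sentences. Zuidema (2006) also questioned the criterion, and found that the existing estimators fail a test based on recovering fragment weights. Sample complexity bounds are available when a finite grammar is given in advance (Cohen and Smith 2012), but in DOP the grammar grows with the data.

The balance between the two principles has consequently been set by experiment. Shortest-derivation parsing works well (Bod 2000), although it is sensitive to tie-breaking (Bansal and Klein 2011). So do combinations of simplicity and likelihood (Bod 2003) and all-fragments grammars with a tuned substitution penalty (Bansal and Klein 2010). We know of no earlier theorem about the risk of these methods on unseen sentences.

**Preview.** Section 2 defines a family of estimators with a substitution penalty $\lambda$. The estimator of Bonnema, Buying and Scha (1999) lies at one end of it, and the shortest derivation at the other. Section 3 introduces the sources and the criteria. Section 4 proves the Cover–Hart theorem for tagging and refutes it for trees. Section 5 gives upper and lower bounds on the rate of convergence. Section 6 combines these results into the main theorem (Theorem 11): the estimators generalize exactly when

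$$\lambda_n\to0\qquad\text{and}\qquad \log(1/\lambda_n)=o(\log n).$$

## 2 The DOP Model

Fix a finite context-free grammar $G$ without useless symbols, whose start symbol $S$ occurs on no right-hand side. We assume that no right-hand side is empty or consists of a single nonterminal.

A *fragment* $t$ is a connected piece of a parse tree, made up of $|t|\ge1$ productions. Its nonterminal leaves are its *sites*, and $s(t)$ is their number. A parse $x$ of a sentence with $\ell$ words has $|x|<2\ell$, and its nonterminal nodes cover distinct spans. A *derivation* of $x$ is a choice of non-root nonterminal nodes at which $x$ is cut into fragments.

The treebank consists of $n$ independent trees from a distribution $p$, the *source*. Let $N(t)$ be the number of occurrences of $t$ in the treebank, and $N(A)$ the number of nodes labeled $A$. If $t$ has root label $A$, put $\hat f(t)=N(t)/N(A)$.

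The estimator has two parameters, which may depend on $n$:

$$0<\lambda\le \tfrac12,\qquad 1\le k\le\sqrt n .$$

Here $k$ is an integer. A fragment is *retained* if it occurs in at least $k$ trees, so $k=1$ gives the unrestricted model.

**Fragment weight:** A retained fragment has weight $\lambda^{s(t)}(1-\lambda)^{|t|-1}\hat f(t)$. Other fragments have weight zero.

**Derivation weight:** A derivation of $x$ by retained fragments $t_1,\dots,t_m$ therefore has weight

$$\lambda^{m-1}(1-\lambda)^{|x|-m}\prod_{i=1}^m\hat f(t_i). \tag{1}$$

**Tree weight:** $\hat p(x)$ is the sum of the weights of the derivations of $x$. For a sentence $w$, $\hat p(w)$ is the sum over its parses, and $\hat p(x\mid w)=\hat p(x)/\hat p(w)$.

In (1), the power of $\lambda$ expresses Scha's first principle and the product expresses the second.

For $k=1$ the weights define a Stochastic Tree-Substitution Grammar (STSG). It copies a treebank tree from the top down, and at each node it jumps, with probability $\lambda$, to a random treebank node with the same label. This process is a Probabilistic Context-Free Grammar (PCFG) over the treebank nodes, so constituent probabilities can be computed in polynomial time (Goodman 2003). For $k>1$ the weights at each label sum to at most one. They can be rescaled to an STSG without changing $\hat p(x\mid w)$ (Chi 1999).

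The ingredients of this family are familiar. The case $\lambda=1/2$, $k=1$ is the estimator of Bonnema et al. (1999), and Bansal and Klein (2010) use closely related weights. Sangati and Zuidema (2011) keep only recurring fragments. For sequences, the copying process resembles the stationary bootstrap (Politis and Romano 1994).

A *shortest derivation* of a sentence uses the fewest retained fragments among all derivations of all its parses. For a fixed treebank and sentence, the shortest derivations receive all the posterior weight as $\lambda\to0$.

Every choice with $\lambda_n\to0$ is consistent in the sense of Prescher et al. (2004), for every source. Indeed, a tree with $p(x)>0$ is eventually retained, and its one-fragment derivation has a weight tending to $p(x)$. As $\hat p$ has total mass at most one, $\hat p\to p$. We need a stronger criterion to distinguish among these choices.

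## 3 An Excursion into Nonparametric Estimation

### Local Sources

Nothing can be learned about unseen trees unless their probabilities are related to those of their parts. We assume such a relation only up to a constant factor.

Let $\mu(t)$ and $\mu(A)$ be the expected numbers of occurrences of $t$ and $A$ in a tree $X\sim p$. For $t$ with root label $A$, put $f(t)=\mu(t)/\mu(A)$. Note that $f(x)=p(x)$ for a full parse tree.

A *context* $\xi$ is a parse tree from which one complete subtree has been removed, leaving a site. Put $p(\xi)=\sum_y p(\xi\circ y)$, where $y$ ranges over the complete subtrees that fit the site.

A source is *$K$-local* if the following conditions hold:

- **(L1)** $\Pr(|X|\ge s)\le Ke^{-s/K}$ for all $s$.
- **(L2)** $\mu(t)\ge 1/K$ for every production $t$ of $G$.
- **(L3)** $K^{-1}p(\xi)f(y)\le p(\xi\circ y)\le K\,p(\xi)f(y)$ whenever $y$ fits $\xi$.

It is *local* if it is $K$-local for some $K$. Condition (L3) is a tree version of a standard mixing condition (Bradley 2005).

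Subcritical grammars of the following kinds are local:

- PCFGs with positive rule probabilities. Here (L3) holds with $K=1$.
- Latent-variable PCFGs in which every refinement of a production of $G$ has positive probability. Changing the latent state at the root of $y$ changes the probability of $y$ by a bounded factor.
- Finite STSGs that give positive weight to all productions. Breaking the fragment that crosses a given node into productions is a bounded-to-one map on derivations, and it changes their weights by a bounded factor.

The class is not parametric: any distribution within a constant factor of a local source is local.

From now on $p$ is $K$-local and $n$ is sufficiently large. The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $G$ and $K$.

**Theorem 1** *If a fragment $t$ is cut into fragments $t_1,\dots,t_m$, then*

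$$K^{-(m-1)}\prod_i f(t_i)\le f(t)\le K^{m-1}\prod_i f(t_i).$$

*In particular, $f(t)\ge e^{-C|t|}$.*

**Proof:** Let $t$ arise by substituting $t_2$ at a site $v$ of $t_1$. Sum (L3) over the contexts in which $t_1$ occurs with $v$ at the open site, and over the subtrees $y$ that begin with $t_2$. The sums of $p(\xi)$, $f(y)$ and $p(\xi\circ y)$ are $\mu(t_1)$, $f(t_2)$ and $\mu(t)$. This proves the case $m=2$, and induction gives the general case. For the last claim, cut $t$ into productions and use (L1) and (L2). **q.e.d.**

We also use a standard *cutting rule* (cf. Kundu and Misra 1977). Let a rooted tree have $M$ vertices, each with at most $r$ children, and let $L\ge1$ be an integer. Then at most $rM/L$ cuts suffice to leave pieces with at most $L$ vertices. To find the cuts, take a lowest vertex whose subtree has more than $L$ vertices, detach its largest child subtree, and repeat. Each detached piece has between $L/r$ and $L$ vertices.

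### Treebank Counts

**Theorem 2** *There is a bound $H=C\log n$ such that, with probability at least $1-C/n$:*

*(i) every treebank tree has at most $H$ productions;*

*(ii) $|N(t)-n\mu(t)|\le C\big(\sqrt{n\mu(t)}\,\log n+\log^2n\big)$ for all $t$ with $|t|\le H$;*

*(iii) every retained fragment satisfies $n\mu(t)\ge n^{-C/k}$.*

**Proof:** By (L1) we can choose $H$ so that $E[\,|X|;\,|X|>H\,]\le n^{-2}$. This gives (i). There are $n^{O(1)}$ fragments with $|t|\le H$.

For (ii), count occurrences only in trees of size at most $H$. Each tree then contributes a number in $[0,H]$ with variance at most $H\mu(t)$, and the expected total changes by at most $1/n$. Apply Bernstein's inequality and a union bound.

For (iii), a fragment occurs in at least $k$ trees with probability at most $(n\mu(t))^k$. If $n\mu(t)<n^{-C/k}$, this is less than $n^{-C}$. Take $C$ large enough for another union bound. **q.e.d.**

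Call $t$ *small* if $|t|\le L_0=\lfloor c_0\log n\rfloor$. By Theorem 1 we can choose $c_0>0$ so that all small fragments have $\mu(t)\ge n^{-1/3}$. Suppose that (i)–(iii) hold. A fragment then occurs in at least $N(t)/H$ trees, so

$$\text{every small } t \text{ is retained, and }\ |\hat f(t)/f(t)-1|\le n^{-1/4}. \tag{2}$$

Moreover, every fragment satisfies

$$\hat f(t)\le Cf(t)+C(\log^2 n)/n. \tag{3}$$

### Two Measures of Generalization

Let $W$ be the sentence of a test tree $X$, drawn independently of the treebank. The first measure is the excess log-loss per word, at the worst sentence length:

$$\Delta=\sup_\ell\ \frac1\ell\,E\Big[D\big(p(\cdot\mid W)\,\big\|\,\hat p(\cdot\mid W)\big)\ \Big|\ |W|=\ell\Big].$$

Here $D$ is relative entropy, taken to be infinite if $\hat p(W)=0$, and $\ell$ ranges over the lengths of positive probability. The expectation is over the test sentence, so $\Delta$ is a function of the treebank. Since treebank sentences have length $O(\log n)$, memorization cannot make $\Delta$ small.

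The second measure counts errors. Identify a parse with its set of *constituents*, that is, labeled spans. The *risk* of proposing a set $y$ of constituents for $w$ is

$$R(y\mid w)=\frac1{|w|}\,E\big[\,|y\,\triangle\,X|\ \big|\ W=w\big].$$

Let $q_b$ and $\hat q_b$ be the probabilities of the constituent $b$ under $p(\cdot\mid w)$ and $\hat p(\cdot\mid w)$. The minimum risk $R^*(w)$, the *Bayes risk*, is attained by $y^*=\{b:q_b>1/2\}$. The *DOP parser* outputs $\hat y=\{b:\hat q_b>1/2\}$ (cf. Goodman 1996). Each of these sets consists of pairwise compatible constituents, and so has fewer than $2|w|$ elements. We have

$$R(\hat y\mid w)-R^*(w)=\frac1{|w|}\sum_{b\in\hat y\triangle y^*}|2q_b-1|\le\frac2{|w|}\sum_{b\in\hat y\triangle y^*}|q_b-\hat q_b|. \tag{4}$$

In the limit of Cover and Hart, the nearest neighbor's label is an independent draw from the posterior. We therefore define the *nearest-neighbor risk* by

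$$R_{\rm NN}(w)=\sum_x p(x\mid w)\,R(x\mid w).$$

The triangle inequality gives $R^*(w)\le R_{\rm NN}(w)\le2R^*(w)$.

### Stable Sentences

A long sentence may have two entirely different parses whose ranking depends on parameters that differ by $1/n$. No estimator can reliably resolve such a tie from $n$ trees. Some of our results on risk therefore use the following condition. The results on $\Delta$ do not.

A *score* is a function $g(x)=\sum_{b\in x}g_b$ with all $|g_b|\le1$. A set of sentences is *stable* if for every $\eta>0$ there is $c_\eta>0$ such that

$$\Pr\big(|g(X)-E[g\mid w]|>\eta|w|\ \big|\ W=w\big)\le e^{-c_\eta|w|}$$

for all sufficiently long $w$ in the set and all scores $g$. We give two examples.

A *tagging grammar* is specified by a set of tags and a lexicon of pairs $(A,a)$ of a tag and a word. Its productions are $S\to\#B$, $A\to aB$ and $A\to a$, for all lexicon entries $(A,a)$ and all tags $B$. Here $\#$ is an initial word, whose tag we take to be $S$. A parse is a free choice of an admissible tag for each word.

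For a tagging $y$ of an interval of the sentence, let $f(y)$ be the value of $f$ on the corresponding fragment, with an arbitrary fixed tag at its site if it has one. By Theorem 1, changing the root tag or the site tag changes $f$ by a bounded factor. Hence, for any partition of the sentence into intervals $I_1,\dots,I_m$,

$$p(x)=e^{O(m)}\prod_j f(x_{I_j}). \tag{5}$$

For a general grammar, call a constituent a *joint* of $w$ if it belongs to every parse of $w$. Cutting at the joints divides each parse into *blocks*. We say that $w$ is *$L$-jointed* if each block has at most $L$ leaves, counting both words and sites. Such a sentence may be arbitrarily long and deeply nested, and may have exponentially many parses.

**Theorem 3** *For a local source, the $L$-jointed sentences form a stable set for each $L$. For a local source over a tagging grammar, the set of all sentences is stable.*

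**Proof:** In both cases the posterior is the law of variables $Y_v$ indexed by the vertices of a tree with $M=\Theta(|w|)$ vertices. The variables are the analyses of the blocks, or the tags of the words. There is a constant $\Lambda\ge2$, independent of $w$, with three properties:

- All degrees are at most $\Lambda$.
- Every score has the form $\sum_v g_v(Y_v)$ with $|g_v|\le\Lambda$.
- Across every edge, the joint law is within a factor $\Lambda$ of the product of the laws of the two sides.

The last property follows from (L3) or (5). All three pass to connected subtrees, by taking marginals.

Let $\sigma(M)$ be the supremum of the standard deviation of $\sum_v g_v(Y_v)$ over all such systems with $M$ vertices. Put $a=\limsup\sigma(M)/M\le\Lambda$. Some edge leaves a fraction $\alpha\in[1/(2\Lambda),1/2]$ of the vertices on one side. The joint law is a mixture of the product law, with weight $1/\Lambda$, and another law with the same two marginals. So the sums on the two sides have correlation at most $1-1/\Lambda$. It follows that

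$$a^2\le a^2\max_\alpha\big(1-2\alpha(1-\alpha)/\Lambda\big),$$

and thus $a=0$.

Fix $T>0$. For $M\ge M_0$, the cutting rule gives $J\le2\Lambda M/M_0$ pieces with at most $M_0$ vertices each. The centered sum $Z_j$ on a piece is at most $2\Lambda M_0$ in absolute value, and has standard deviation $o(M_0)$. Hence $Ee^{T|Z_j|/M_0}\le2$ once $M_0$ is large enough in terms of $T$ and $\Lambda$. The joint law is at most $\Lambda^J$ times the product of the laws of the pieces. Markov's inequality yields

$$\Pr\Big(\Big|\sum_jZ_j\Big|>\eta M\Big)\le(2\Lambda)^Je^{-T\eta M/M_0}.$$

If $T\eta>2\Lambda\log(2\Lambda)$, this is exponentially small in $M$. **q.e.d.**

## 4 Shortest Derivations and Nearest Neighbors

We begin with the case in which the analogy between DOP and nearest-neighbor learning is exact. The proof uses an idea from universal coding (Ziv and Merhav 1993): a maximal match with a corpus of size $n$ carries about $\log n$ nats of information.

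**Theorem 4** *Let $p$ be a local source over a tagging grammar, and let $k=1$. Let $w_n$ be any sentences of the grammar with $|w_n|/\log n\to\infty$. For every $\eta>0$, with probability tending to one, $w_n$ has a derivation, and every parse $x$ produced by a shortest derivation satisfies*

$$|R(x\mid w_n)-R_{\rm NN}(w_n)|\le2\eta .$$

**Proof:** Write $w=w_n$ and $\ell=|w|$. Up to an additive constant, $\ell R(x\mid w)$ is the score with $g_b=1-2q_b$. Let $g$ be this score or its negative. It does not depend on the treebank, and it suffices to show that $g(x)\le E[g\mid w]+2\eta\ell$.

Put $\theta=c_\eta/4$. Two values of a score differ by at most $4\ell$, so Theorem 3 gives

$$E[e^{\theta g}\mid w]\le2\exp\big(\theta E[g\mid w]+\theta\eta\ell\big). \tag{6}$$

The score is a sum of one term for each word. For an interval $I$, define $Z_\theta(I)=\sum_y f(y)e^{\theta g(y)}$ and $Z_0(I)=\sum_yf(y)$, where $y$ ranges over the taggings of $I$. Fix $\delta\in(0,1/2)$.

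*There is a short derivation.* Divide $w$ from left to right into $m_0$ intervals, extending each for as long as $Z_0(I)\ge n^{\delta-1}$. Adding a word changes $Z_0$ by a bounded factor. So each interval except the last has $Z_0(I)\le Cn^{\delta-1}$, and by Theorem 1 it has length at least $c\log n$. Each interval has length at most $H$, since longer ones have $Z_0(I)\le Cn^{-2}$.

Fix an admissible tag for the first word of each interval. The fragments with the words of $I$ and the prescribed root and site tags have total expected count at least $cn^\delta$. At most one of them occurs at any node, and there are only $n^{O(1)}$ possible sets of this kind. The Bernstein bound of Theorem 2 therefore shows that, with probability tending to one, every interval is matched in the treebank.

We obtain a derivation with $m_0=O(\ell/\log n)$ fragments. By (5), $p(w)\le e^{O(m_0)}n^{-(1-\delta)(m_0-1)}$. For large $n$ this gives

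$$n^{(1+\delta)m_0}\,p(w)\le e^{C\delta\ell}. \tag{7}$$

*Every short derivation has a typical score.* Let $N(y)$ count the occurrences of the tagged interval $y$, with any site tag. Call an interval $I$ of length at most $H$ *bad* if

$$\sum_yN(y)e^{\theta g(y)}>n^{1+\delta}Z_\theta(I).$$

By Markov's inequality this has probability at most $Cn^{-\delta}$. The expected total length of the bad intervals is at most $C\ell H^2n^{-\delta}$. With probability tending to one, their total length is thus $o(\ell)$, and Theorem 2(i) holds.

Now take a shortest derivation, with parse $x$ and intervals $I_1,\dots,I_m$, where $m\le m_0$. If $I_j$ is not bad, then $N(x_{I_j})\ge1$ implies $e^{\theta g(x_{I_j})}\le n^{1+\delta}Z_\theta(I_j)$. If it is bad, Theorem 1 still gives $e^{\theta g(x_{I_j})}\le e^{C|I_j|}Z_\theta(I_j)$. Multiplying these bounds and using (5) and (7), we find

$$e^{\theta g(x)}\le n^{(1+\delta)m}\,e^{o(\ell)}\,p(w)\,E[e^{\theta g}\mid w]\le e^{C\delta\ell}E[e^{\theta g}\mid w].$$

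Choose $\delta$ with $C\delta<\theta\eta$ and apply (6). **q.e.d.**

On long tagged sentences, then, the shortest derivation has at most twice the Bayes risk. No tie-breaking rule changes its limiting risk, even a rule based on frequency.

The proof relied on cutting a sequence into pieces that each have nearly the largest size the treebank can supply. A branching tree cannot be cut so economically. In a binary tree, call a node an *$L$-fork* if both of its child subtrees have between $0.6L$ and $0.7L$ nodes. The two do not fit together in a piece of size $L$, and either one alone leaves much of a piece unused. The subtrees rooted at distinct $L$-forks are disjoint.

**Theorem 5** *There is an absolute constant $\gamma\in(0,1)$ such that, if $L\to\infty$ and $z/L\to\infty$, a uniformly random full binary tree with $z$ nodes has at least $\gamma z/L$ $L$-forks with probability tending to one.*

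**Proof:** Encode a tree in preorder, writing $a$ for an internal node and $b$ for a leaf. In any word, two factors that are codes of trees are nested or disjoint. So two codes of $L$-forks cannot overlap.

Consider a word of fair coin tosses. By the asymptotics of the Catalan numbers, a code of odd length $s$ begins at a given position with probability $\Theta(s^{-3/2})$. A fork code therefore begins there with probability $\Theta((L\cdot L^{-3/2})^2)=\Theta(1/L)$. These events are disjoint for $\lfloor L\rfloor$ consecutive positions. Hence a window of $\lceil3L\rceil$ letters contains a fork code with probability bounded away from zero.

By the cycle lemma, a random rotation of the code of the random tree is a uniform word of length $z$ with $(z+1)/2$ letters $b$. By Stirling's formula, the law of its first $\lfloor z/2\rfloor$ letters is at most a constant times the fair-coin law. Divide these letters into disjoint windows. By the law of large numbers, a fixed positive fraction of the windows contain fork codes, with probability tending to one. At most one window crosses the end of the original code. Fork codes in the other windows belong to distinct forks of the tree. **q.e.d.**

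A count of fragments thus charges a branching analysis more than an equally probable flat one. The excess is a fixed proportion, and it does not vanish as the treebank grows.

**Theorem 6** *For every $\beta\in(0,1]$ there is a subcritical PCFG, whose sentences form a stable set, with the following property. Let $\ell=\ell_n$ be even, with $\ell/\log n\to\infty$, and draw the test tree $X$ conditionally on $|W|=\ell$. For any $1\le k_n\le\sqrt n$, with probability tending to one:*

*(a) $W$ has exactly one other parse $X'$. It shares only the root constituent with $X$, and $p(X')\le e^{-c\ell}p(X)$.*

*(b) $W$ has a derivation, and every shortest derivation produces $X'$.*

*(c) If $\lambda_n\le n^{-\beta}$, then $\hat p(X)\le e^{-c\ell}\hat p(X')$.*

*Here $c>0$ depends on $\beta$.*

**Proof:** Put $h=\frac12\log\frac92$, $\delta=\beta\gamma/100$ and $u=e^{-(1+\delta)h}<1/2$. The grammar, with probabilities in parentheses, is

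$$
\begin{aligned}
S&\to\#A\ (1/2)\ \mid\ \#B\ (1/2),\\
A&\to aAA\ (1/3)\ \mid\ b\ (2/3),\\
B&\to aB\ (u)\ \mid\ bB\ (u)\ \mid\ b\ (1-2u).
\end{aligned}
$$

Call a parse *branching* if it uses $A$, and *flat* if it uses $B$. A sentence has at most one parse of each kind, and a sentence with a branching parse also has a flat one. At length $\ell$, each parse has $\ell$ productions. A branching parse has probability $\Theta(e^{-h\ell})$, and a flat one has probability $\Theta(e^{-(1+\delta)h\ell})$.

Every sentence thus has a parse with posterior probability exponentially close to one, which proves stability. For even $\ell$ there are $2^{\ell-o(\ell)}$ branching parses and at most $2^\ell$ flat ones. So $X$ is branching with probability tending to one, and is then uniform among the branching parses. This proves (a).

Put $L=\log(n/k)/h=\Theta(\log n)$. By Theorem 5 we may fix a branching tree $X=x$ with at least $\gamma(\ell-1)/L$ $L$-forks. Let $x'$ be the flat parse of its sentence. We work on the event of Theorem 2.

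*The flat parse has a short derivation.* A fragment $t$ of $x'$ with $|t|\le(1-2\delta)L$ satisfies

$$n\mu(t)\ge cn\,e^{-(1-\delta)hL}\ge ck\,n^{\delta/2}.$$

By Theorem 2, it is retained and $\hat f(t)=(1+o(1))f(t)$, uniformly in $t$. So $x'$ has a derivation with at most $(1+3\delta)\ell/L$ fragments. If $\lambda\to0$, this derivation alone gives

$$\hat p(x')\ge\lambda^{(1+3\delta)\ell/L}\,e^{-(1+2\delta)h\ell}. \tag{8}$$

*Large fragments cover little of the branching parse.* An $A$-rooted fragment with $i$ letters $a$ and $j$ letters $b$ has $j\le i+1$ and $f(t)=e^{-h|t|}2^{(j-i)/2}$. Hence every fragment of $x$ satisfies $f(t)\le Ce^{-h|t|}$.

Call a fragment of $x$ *oversized* if $|t|>(1+\delta)L$. By Markov's inequality, a given oversized fragment is retained with probability at most $n\mu(t)/k\le Cn^{-\delta/2}$.

Put $s_0=\lceil\sqrt{\log n}\,\rceil$. A fragment at a given node of $x$ is determined by the preorder ranks of its sites among its own nonterminal nodes. So at that node there are at most $(2H+2)^{s_0}=n^{o(1)}$ fragments of size at most $H$ with at most $s_0$ sites. With probability tending to one, at most $\ell n^{-\delta/4}$ nodes of $x$ are therefore roots of retained oversized fragments with at most $s_0$ sites.

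Consider any derivation of $x$ by $m$ retained fragments. It has $m-1$ sites, so at most $m/s_0$ of its fragments have more than $s_0$ sites. The total size $V$ of its oversized fragments thus satisfies, uniformly over derivations,

$$V\le H\big(\ell n^{-\delta/4}+m/s_0\big)=o(\ell+mL). \tag{9}$$

*The branching parse has no short derivation.* If the derivation cuts at a node strictly below a fork, the fragment rooted at that node has size at most $0.7L$. Otherwise the whole subtree of the fork lies in one fragment, which is oversized. The second case occurs for at most $V/L$ forks. Adding up the sizes of all fragments gives

$$\ell\le V+(1+\delta)Lm-0.3L\Big(\frac{\gamma(\ell-1)}L-\frac VL\Big).$$

By (9) and $\delta\le\gamma/100$, we conclude for large $n$ that

$$m\ge m_1:=(1+\gamma/4)\,\ell/L.$$

Since $3\delta<\gamma/4$, this proves (b).

*Frequencies do not make up the difference.* If a fragment $t$ of $x$ is not oversized, then $e^{-h|t|}\ge n^{-1-\delta}$, and (3) gives $\hat f(t)\le n^{2\delta}e^{-h|t|}$. For oversized fragments we use $\hat f(t)\le1$. A derivation with $m$ fragments thus has weight at most $\lambda^{m-1}n^{2\delta m}e^{-h(\ell-V)}$.

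Since $m\ge\ell/L$, (9) gives $e^{hV}=n^{o(m)}$. The number of derivations with $m$ fragments is at most $\binom\ell m\le(eL)^m=n^{o(m)}$. Finally, $\lambda\le n^{-\beta}$ implies $n^{3\delta}\le\lambda^{-0.03\gamma}$. For large $n$, therefore,

$$\hat p(x)\le\frac{e^{-h\ell}}{\lambda}\sum_{m\ge m_1}(\lambda n^{3\delta})^m\le e^{-h\ell}\,\lambda^{(1+\gamma/5)\ell/L}.$$

Divide by (8) and use $\lambda^{1/L}\le e^{-\beta h}$. This gives

$$\hat p(x)/\hat p(x')\le\exp\big(-(\gamma/5-3\delta)\beta h\ell+2\delta h\ell\big)\le e^{-\delta h\ell},$$

which is (c). **q.e.d.**

In this example the Bayes risk tends to zero, while the shortest derivation gets every constituent below the root wrong. So no inequality of the Cover–Hart type holds for trees, with any constant or any tie-breaking rule. Part (c) shows that estimators can fail in the same way even though they are consistent in the earlier sense and assign positive probability to unseen trees.

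## 5 Estimators That Generalize

We now show that a milder penalty succeeds. Put

$$\varepsilon=\lambda+\frac{\log(1/\lambda)}{\log n}.$$

The first term measures the cost of unnecessary cuts, each of which discards some context. The second measures the penalty paid for unavoidable cuts. By considering $\lambda\ge(\log n)^{-1/2}$ and $\lambda<(\log n)^{-1/2}$ separately, we see that

$$\varepsilon\ge c\,\frac{\log\log n}{\log n}. \tag{10}$$

**Theorem 7** *With probability at least $1-C/n$, all parse trees $x$ simultaneously satisfy*

$$e^{-C\varepsilon|x|}\ \le\ \frac{\hat p(x)}{p(x)}\ \le\ e^{C(\varepsilon+1/k)|x|}.$$

**Proof:** We work on the event of Theorem 2. The cutting rule divides $x$ into $m$ small fragments with $m-1\le C|x|/\log n$. By (1), (2) and Theorem 1, this derivation has weight at least

$$(\lambda/K)^{m-1}(1-\lambda)^{|x|}(1-n^{-1/4})^{m}\,p(x)\ge e^{-C\varepsilon|x|}p(x).$$

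For the upper bound, we claim that every retained fragment satisfies $\hat f(t)\le e^{C(\varepsilon+1/k)|t|}f(t)$. For small fragments this follows from (2). For the others, (3) and Theorem 2(iii) give $\hat f(t)/f(t)\le Cn^{C/k}\log^2n$. The claim then follows from $|t|>c_0\log n$ and (10).

Let $p_\lambda(x)$ be the sum of (1) over all derivations of $x$, with $f$ in place of $\hat f$ and with no fragment discarded. The claim gives $\hat p(x)\le e^{C(\varepsilon+1/k)|x|}p_\lambda(x)$. By Theorem 1 and the binomial theorem,

$$p_\lambda(x)\le(1-\lambda+K\lambda)^{|x|-1}p(x)\le e^{K\lambda|x|}p(x). \tag{11}$$

**q.e.d.**

The term $1/k$ reflects the overestimation of large fragments that happen to occur in the treebank. It makes the upper bound uninformative for the unrestricted model. However, these fragments are not greatly overestimated in aggregate, and that is enough to control $\Delta$.

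**Theorem 8** *For every $1\le k\le\sqrt n$, including the unrestricted case $k=1$, we have $\Delta\le C\varepsilon$ with probability at least $1-C/\log n$. In particular, $\lambda=1/\log n$ gives*

$$\Delta\le C\,\frac{\log\log n}{\log n}.$$

**Proof:** The *type* of a fragment records its root label, its size, its number of words, and its number of sites with each label. There are $T\le(\log n)^C$ types of size at most $H$. By Markov's inequality, with probability at least $1-1/\log n$, each of them satisfies

$$\sum_{t\in\tau}N(t)\le T\log n\sum_{t\in\tau}n\mu(t).$$

Assume this event and the event of Theorem 2. Write $|\tau|$ for the size of the fragments of type $\tau$. Then every type satisfies

$$\sum_{t\in\tau}\hat f(t)\le e^{C\varepsilon|\tau|}\sum_{t\in\tau}f(t). \tag{12}$$

For $|\tau|\le L_0$ this follows from (2). For $L_0<|\tau|\le H$ it follows from the preceding bound and (10). For larger types the left side is zero.

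View a derivation as a tree of fragments. Order the children of each fragment first by label and then from left to right, and replace each fragment by its type. The resulting tree of types determines the sentence length and the powers of $\lambda$ and $1-\lambda$ in (1). The derivations with a given tree of types are obtained by choosing freely one fragment of the prescribed type at each vertex. Their total weight therefore factors into sums over types.

Write $\hat p[\ell]$ for the total weight of the trees with $\ell$ words, and similarly for $p_\lambda$ and $p$. Discarding fragments only lowers this weight, so (12) and (11) give

$$\hat p[\ell]\le e^{C\varepsilon\ell}p_\lambda[\ell]\le e^{C\varepsilon\ell}e^{2K\lambda\ell}p[\ell]\qquad\text{for all }\ell.$$

Take expectations conditionally on $|W|=\ell$. The expected relative entropy equals

$$E\log\frac{p(X)}{\hat p(X)}+E\log\frac{\hat p(W)}{p(W)}.$$

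The first term is at most $C\varepsilon\ell$ by the lower bound of Theorem 7. By Jensen's inequality, the second is at most $\log(\hat p[\ell]/p[\ell])\le C\varepsilon\ell$. **q.e.d.**

The rate is slow, but no method does substantially better on this class, whether or not it uses fragments.

**Theorem 9** *There are $G$ and $K$ such that, for every estimator of $p(x\mid w)$ and all large $n$, some $K$-local source gives $\Delta\ge c/\log n$ with probability at least $1/2$.*

**Proof:** Let $p_0$ be the PCFG with productions $S\to\#A\mid\#B$, $A\to aA\mid bA\mid a\mid b$ and $B\to aB\mid bB\mid a\mid b$, with uniform probabilities at each label. Each sentence has two parses of equal probability.

Choose $\ell$ with $n^2\le2^{\ell-1}<2n^2$. For each sentence of length $\ell$, toss a fair coin to select one parse. Multiply its probability by $3/2$, and that of the other parse by $1/2$. The resulting source is within a factor 2 of $p_0$, so it is $K$-local for a fixed $K$.

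At most $n$ of these equally probable sentences occur in the treebank. Given the treebank, the coins of the others are still independent and fair. For each such sentence, with probability at least $1/2$, the estimator gives at most $1/2$ to the parse whose true posterior is $3/4$. By Pinsker's inequality, the relative entropy is then at least $1/8$.

With probability tending to one this happens for at least a third of the sentences of length $\ell$, and then $\Delta\ge1/(24\ell)$. Averaging over the coins yields a fixed source with the stated property. **q.e.d.**

A small value of $\Delta$ has a consequence for risk even without stability. The ties discussed in Section 3 can be broken by a vanishing amount of information about the test tree.

Fix $\eta_0\in(0,1]$. Choose $\eta$ uniformly from $[0,\eta_0]$, and *disclose* each span of the test sentence independently with probability $\eta$. For a disclosed span, the parser is told its label in $X$, or that it is not a constituent. The DOP parser conditions $\hat p$ on this information.

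**Theorem 10** *With such disclosures, for every length $\ell$,*

$$E\big[\,|\hat y\,\triangle\,X|/\ell\ \big|\ |W|=\ell\,\big]\le E\big[R^*(W)\ \big|\ |W|=\ell\,\big]+6\sqrt{\Delta/\eta_0}.$$

**Proof:** We may assume that $\Delta$ is finite. We use the chain rule in a random order, as in the area theorem of coding theory (Méasson, Montanari and Urbanke 2008).

Give each span an independent uniform time in $[0,1]$. Let $d_I(\eta)$ be the expected relative entropy between the true and estimated laws of the status of span $I$, given $W$ and the status of all other spans with time less than $\eta$. The chain rule gives

$$\int_0^1\sum_Id_I(\eta)\,d\eta\le\Delta\ell.$$

Let $q_b$, $\hat q_b$ and $y^*$ now be conditional on the disclosures. Disclosed spans contribute nothing to $\sum_b(q_b-\hat q_b)^2$. For the other spans, Pinsker's inequality gives

$$E\sum_b(q_b-\hat q_b)^2\le2\Delta\ell/\eta_0.$$

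The sum in (4) has at most $4\ell$ terms. By the Cauchy–Schwarz inequality, the expected excess risk over the Bayes parser with the same disclosures is at most $2\sqrt{8\Delta/\eta_0}$. Disclosures cannot increase the expected Bayes risk. **q.e.d.**

Take $k=1$, $\lambda=1/\log n$ and $\eta_0=(\log n)^{-1/2}$. Then both the disclosed fraction and the bound on the excess risk tend to zero, for every local source and uniformly in $\ell$.

## 6 The Balance Between Simplicity and Frequency

We can now characterize the estimators in the family that generalize. All limits of random quantities in the next theorem are in probability.

**Theorem 11** *Let $0<\lambda_n\le1/2$ and $1\le k_n\le\sqrt n$. The following are equivalent:*

*(a) $\lambda_n\to0$ and $\log(1/\lambda_n)=o(\log n)$.*

*(b) $\Delta\to0$ for every grammar $G$ and every local source over it.*

*If $k_n\to\infty$, they are also equivalent to each of the following:*

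*(c) For every local source, $\ \sup_x|x|^{-1}\,|\log\hat p(x)-\log p(x)|\to0$.*

*(d) For every local source and every stable set $\mathcal W$ of sentences, $\ \sup_{w\in\mathcal W}\big(R(\hat y\mid w)-R^*(w)\big)\to0$.*

**Proof:** Condition (a) says that $\varepsilon\to0$. So it implies (b) by Theorem 8. If $k_n\to\infty$, it implies (c) by Theorem 7.

*(c) implies (d).* Let $\rho$ be the supremum in (c). For a sentence $w$ of length $\ell$, the ratio $\hat p(x\mid w)/p(x\mid w)$ lies between $e^{-4\rho\ell}$ and $e^{4\rho\ell}$. Fix $\eta>0$, and apply stability to the score $g_b=\operatorname{sign}(\hat q_b-q_b)$. For all sufficiently long $w\in\mathcal W$,

$$\sum_b|\hat q_b-q_b|=\sum_x\hat p(x\mid w)\big(g(x)-E[g\mid w]\big)\le\eta\ell+4\ell\,e^{(4\rho-c_\eta)\ell}.$$

Once $4\rho\le c_\eta/2$, this is at most $2\eta\ell$ for all $\ell$ above a bound independent of $n$. Below that bound, the ratio of the posteriors tends uniformly to one. Now (4) gives (d).

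*If (a) fails, so do (b) and (d).* Along some subsequence, either $\lambda_n\le n^{-\beta}$ for a fixed $\beta\in(0,1]$, or $\lambda_n\to\lambda>0$.

In the first case, take the source of Theorem 6. With probability tending to one, the DOP parser outputs $X'$. Its risk tends to 2 while the Bayes risk tends to zero, so (d) fails. On the same event,

$$D\big(p(\cdot\mid W)\,\|\,\hat p(\cdot\mid W)\big)\ge p(X\mid W)\,c\ell-\log2\ge c\ell/2.$$

Relative entropy is nonnegative on all other sentences. Hence $\Delta\ge c/4$ with probability tending to one, and (b) fails.

In the second case, take the productions $S\to AA\mid BB$, $A\to a\mid b$ and $B\to a\mid b$. Let the source choose $AA$ with probability $s$. Under $AA$, the sentences $aa$ and $bb$ each have probability $3/8$, and $ab$ and $ba$ each have probability $1/8$. Under $BB$, all four are equally probable. This source is finite and has full support, so it is local and its sentences form a stable set.

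For the sentence $aa$, the true odds of the parse $AA$ and the limit of its estimated odds are, by (1),

$$\frac32\cdot\frac s{1-s}\qquad\text{and}\qquad\Big(1+\frac{(1-\lambda)^2}2\Big)\frac s{1-s}.$$

As $\lambda>0$, we can choose $s$ so that the first is greater than one and the second is less than one. Then both (b) and (d) fail. **q.e.d.**

The choice $\lambda_n=1/\log n$, $k_n=\lceil\log n\rceil$ satisfies all four conditions and requires no knowledge of $K$. By Theorem 7, it estimates the log-probability of every tree, of any size, to within $O(\log\log n/\log n)$ per production. By Theorem 2(i), it has polynomially many fragments with high probability.

## 7 Conclusion

On unseen sentences, both of Scha's principles are needed, and Theorem 11 gives their admissible relative strengths within the family we studied. The cost $\log(1/\lambda_n)$ of a substitution must grow without bound, or the estimator keeps ignoring dependencies that the treebank has revealed. It must grow more slowly than $\log n$, or the estimator prefers parses merely because they are easy to cut into large pieces. Between these limits, weights read directly off the treebank generalize to all sentence lengths, and the best choice is nearly minimax optimal. The shortest derivation is a nearest-neighbor rule for tagging, but it can fail completely for parsing.

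Our results assume a finite vocabulary and a local source. We have not determined whether $k_n\to\infty$ is needed in Theorem 11(d), nor how far stability extends beyond the cases of Theorem 3. Backoff DOP and DOP\* lie outside the family analyzed here, and it remains to test them against the same criteria.

## References

Bansal, M. and Klein, D. (2010), Simple, accurate parsing with an all-fragments grammar, *Proceedings of ACL 2010*.

Bansal, M. and Klein, D. (2011), The surprising variance in shortest-derivation parsing, *Proceedings of ACL-HLT 2011*.

Bod, R. (1995), *Enriching Linguistics with Statistics: Performance Models of Natural Language*, PhD dissertation, University of Amsterdam.

Bod, R. (2000), Parsing with the shortest derivation, *Proceedings of COLING 2000*.

Bod, R. (2003), An efficient implementation of a new DOP model, *Proceedings of EACL 2003*.

Bonnema, R., Buying, P. and Scha, R. (1999), A new probability model for data oriented parsing, *Proceedings of the Twelfth Amsterdam Colloquium*, pp. 85–90.

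Bradley, R. C. (2005), Basic properties of strong mixing conditions. A survey and some open questions, *Probability Surveys* **2**, 107–144.

Chi, Z. (1999), Statistical properties of probabilistic context-free grammars, *Computational Linguistics* **25**(1), 131–160.

Cohen, S. B. and Smith, N. A. (2012), Empirical risk minimization for probabilistic grammars: Sample complexity and hardness of learning, *Computational Linguistics* **38**(3), 479–526.

Cover, T. M. and Hart, P. E. (1967), Nearest neighbor pattern classification, *IEEE Transactions on Information Theory* **13**(1), 21–27.

Goodman, J. (1996), Parsing algorithms and metrics, *Proceedings of ACL 1996*.

Goodman, J. (2003), Efficient parsing of DOP with PCFG-reductions, *in* R. Bod, R. Scha and K. Sima'an (eds), *Data-Oriented Parsing*, CSLI Publications.

Johnson, M. (2002), The DOP estimation method is biased and inconsistent, *Computational Linguistics* **28**(1), 71–76.

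Kundu, S. and Misra, J. (1977), A linear tree partitioning algorithm, *SIAM Journal on Computing* **6**(1), 151–154.

Méasson, C., Montanari, A. and Urbanke, R. (2008), Maxwell construction: The hidden bridge between iterative and maximum a posteriori decoding, *IEEE Transactions on Information Theory* **54**(12), 5277–5307.

Politis, D. N. and Romano, J. P. (1994), The stationary bootstrap, *Journal of the American Statistical Association* **89**, 1303–1313.

Prescher, D., Scha, R., Sima'an, K. and Zollmann, A. (2004), On the statistical consistency of DOP estimators, *Proceedings of the 14th Meeting of Computational Linguistics in the Netherlands*, pp. 63–77.

Sangati, F. and Zuidema, W. (2011), Accurate parsing with compact tree-substitution grammars: Double-DOP, *Proceedings of EMNLP 2011*.

Scha, R. (1990), Taaltheorie en taaltechnologie; competence en performance, *in* Q. de Kort and G. Leerdam (eds), *Computertoepassingen in de Neerlandistiek*, pp. 7–22.

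Stone, C. J. (1977), Consistent nonparametric regression, *The Annals of Statistics* **5**(4), 595–620.

Ziv, J. and Merhav, N. (1993), A measure of relative entropy between individual sequences with application to universal classification, *IEEE Transactions on Information Theory* **39**(4), 1270–1279.

Zollmann, A. and Sima'an, K. (2005), A consistent and efficient estimator for data-oriented parsing, *Journal of Automata, Languages and Combinatorics* **10**(2/3), 367–388.

Zuidema, W. (2006), Theoretical evaluation of estimation methods for Data-Oriented Parsing, *EACL 2006 Conference Companion*, pp. 183–186.
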